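\documentclass[9pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}

\def\Kinf{\mathcal{K}_{\infty}}
\def\KL{\mathcal{KL}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\U{\mathcal{U}}
\def\Ex{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\ii{\mathrm{i}}
\def\mer{\hfill $\circ$}

\title{Memoryless sampled-data stabilization under\\ random measurement errors of arbitrary size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When state measurement errors are treated as worst-case inputs, the residual guaranteed for a sampled-data loop grows with their size, and stabilizability does not ensure that such a guarantee is attainable. We consider independent, identically distributed errors with a known atomless distribution of any size, and controllers that see only the current sample. We ask for a semiglobal practical stability estimate with \emph{no} error-dependent term, valid over any prescribed finite horizon with any prescribed probability below one. The controller may depend on these specifications. We prove the following. (a)~A control-affine plant with unconstrained inputs admits such an estimate, under all sufficiently fast and possibly varying sampling, if and only if it is asymptotically controllable. (b)~The same equivalence holds for general locally Lipschitz plants with arbitrary input constraints if the controller chooses each sampling period from two values and the errors have light tails, for instance if they are bounded or Gaussian. (c)~Neither of the two additional assumptions in (b) can be dropped. For log-concave error densities, our tail condition is necessary and sufficient for (b) to hold for all plants. These are existence results, and the sampling periods involved can be extremely small.
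\end{abstract}

\section{Introduction}
\label{sec:introduction}

A digital controller for a nonlinear plant has to cope with two imperfections. It acts through a hold device whose effect can rarely be computed exactly, and it receives corrupted samples of the state. The first imperfection is addressed by design based on approximate discrete-time models \cite{NTK99}. Vallarella and Haimovich \cite{VH18} incorporated the second one. They consider memoryless laws $u_k=U(x_k+e_k,T_k)$, whose sampling periods $T_k$ may vary and may be selected by the controller, and give conditions for semiglobal practical input-to-state stability (ISS) with respect to the errors $e_k$. Lyapunov characterizations and exponential versions of related properties followed in \cite{VH18b,VCH21}. In these results, faster sampling does not reduce the term $\gamma(\sup_k|e_k|)$ through which the errors enter the bound on the state.

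Worst-case errors also restrict the class of plants that can be handled. Freeman \cite{Fre95} found a globally stabilizable plant that no continuous static feedback renders ISS with respect to measurement errors. Time-varying feedback removes this difficulty for scalar control-affine plants \cite{Fah99}. A second obstruction appears even for small errors. A locally bounded static feedback that tolerates them under arbitrarily fast sampling exists only if there is a smooth control-Lyapunov function \cite{LS99}, which rules out the nonholonomic integrator \cite{Bro83}. Every asymptotically controllable plant can be stabilized from exact samples \cite{CLSS97}. The robust versions of this theorem in \cite{Son99,MRS04,PGT07} use a lower bound on the sampling period or a logic variable, and they require the errors to be small.

Sensor errors are often better described as random than as adversarial. A controller with memory can then filter them by combining many samples. A memoryless controller cannot: each of its decisions rests on one sample, whose error may be far larger than the whole operating region. The plant does average the resulting inputs, but the effect is to blur the feedback law by the error distribution, as with dither \cite{ZS76}, and a blurred stabilizer need not stabilize.

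We show that memoryless controllers can nevertheless remove the error term altogether, and that asymptotic controllability is all that this requires of the plant. Throughout, the errors are independent and identically distributed (i.i.d.) with a known atomless distribution. Stability is semiglobal and practical, and holds over a prescribed finite horizon with a prescribed probability. The controller may depend on these specifications (see Definition~\ref{def:reject}). Our contributions are as follows.
\begin{enumerate}[1)]
\item For control-affine plants with unconstrained inputs, the error term can be removed for every such distribution and under all sufficiently fast sampling (Theorem~\ref{thm:affine}). No moment condition is needed. This covers both Freeman's plant and the nonholonomic integrator.
\item For general plants with input constraints, it can be removed if the controller selects the sampling period and the errors have light tails (Theorem~\ref{thm:general}). In the same setting, an estimate of the type in \cite{VH18} for a locally uniformly bounded law can be retained with its gain applied only to the nonrandom part of the error (Theorem~\ref{thm:bias}).
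\item Without control over the sampling period, the first statement in 2) fails for every error density (Theorem~\ref{thm:negative}). With it, our tail condition is exact among log-concave densities (Corollary~\ref{cor:logconcave}). Thus Gaussian errors of any variance can be rejected for every asymptotically controllable plant, whereas Laplace errors, however small their variance, cannot.
\end{enumerate}

Several ingredients have antecedents. The Lyapunov function that we use is a variant of the constructions in \cite{AB99,Rif00}. Undoing the blur of a nonlinear function is a standard device in measurement error models \cite{Ste89}. Injected white noise has been used to stabilize plants such as the nonholonomic integrator \cite{NTWY13}. Our soft minimum comes from the logarithmic transformation of stochastic control \cite{Fle78,Tod09}. Acting only on rare, informative observations is the principle behind finite-memory hypothesis tests \cite{HC70} and Gaussian post-selection in quantum optics \cite{FC12}. Atomless observations have long been known to replace randomization \cite{DWW51}. To our knowledge, the resulting stabilization theorems are new, as is the use of the sampling period to perform post-selection.

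Section~\ref{sec:preliminaries} formulates the problem and collects the lemmas that we need. The main results are in Section~\ref{sec:main}. Section~\ref{sec:examples} illustrates the two mechanisms and proves the negative results, and Section~\ref{sec:conclusions} concludes. Two technical proofs are deferred to the Appendix.

\textbf{Notation:} $|x|$ is the Euclidean norm and $B_\rho:=\{x\in\R^n:|x|\le\rho\}$. The classes $\Kinf$ and $\KL$ have their usual meaning, and their members are continuous. $\Phi(T)$ is the set of sequences $\{T_i\}\subset(0,T)$ with $\sum_iT_i=\infty$, and $\|\{d_i\}\|:=\sup_i|d_i|$. The letter $e$ denotes a random vector with distribution $\mu$, and $\hat\mu(\omega):=\Ex\exp(\ii\,\omega\cdot e)$. We call $\mu$ atomless if it gives zero mass to every point, as is the case when it has a density. A trigonometric polynomial is a finite linear combination of functions $\cos(\omega\cdot y)$ and $\sin(\omega\cdot y)$ with arbitrary $\omega\in\R^n$.

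\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Problem statement}

The plant is
\begin{equation}
\label{eq:plant}
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\U\subset\R^m,
\end{equation}
where $\U$ is nonempty and $f:\R^n\times\R^m\to\R^n$ is continuous, and locally Lipschitz in $x$ uniformly for $u$ in bounded sets. We call it \emph{control-affine with unconstrained inputs} if
\begin{equation}
\label{eq:affine}
f(x,u)=f_0(x)+G(x)u,\qquad \U=\R^m .
\end{equation}
The sampling instants are $t_0=0$ and $t_{k+1}=t_k+T_k$. The input equals $u_k$ on $[t_k,t_{k+1})$, and $x_k:=x(t_k)$. At time $t_k$ the controller receives
\begin{equation}
\label{eq:meas}
\hat x_k=x_k+e_k ,
\end{equation}
where the $e_k$ are i.i.d.\ with a distribution $\mu$ known to the designer. We write $\Ex_k$ for expectation conditional on $e_0,\dots,e_{k-1}$. As in \cite{VH18}, we distinguish two scenarios.
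\begin{itemize}
\item \emph{Exogenous sampling:} $\{T_i\}$ is a deterministic sequence not chosen by the controller, and $u_k=U(\hat x_k,T_k)$.
\item \emph{Controller-driven sampling:} $u_k=U(\hat x_k)$ and $T_k=\tau(\hat x_k)>0$.
\end{itemize}
The maps $U$ and $\tau$ are deterministic and Borel in $\hat x_k$, and $U$ takes values in $\U$. The controller stores nothing from one sample to the next.

\subsection{Stability properties under random errors}

\begin{definition}
\label{def:AC}
The plant \eqref{eq:plant} is \emph{asymptotically controllable} if there exists $\sigma\in\Kinf$ such that every $x\ne0$ can be steered into $B_{|x|/2}$ in finite time, without leaving $B_{\sigma(|x|)}$, by a piecewise constant input with finitely many pieces.
\end{definition}

Global asymptotic controllability in the usual sense \cite{CLSS97} implies this property, since bounded measurable inputs can be approximated by piecewise constant ones.

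In \cite{VH18}, a closed loop is called semiglobal practical ISS under varying sampling rate (SP-ISS-VSR) if there exist $\beta\in\KL$ and $\gamma\in\Kinf$ with the following property. For all $M,E,R>0$ there is $T^\star>0$ such that
\begin{equation}
\label{eq:ISS}
|x_k|\le\beta(|x_0|,t_k)+\gamma\Big(\sup_{i<k}|e_i|\Big)+R
\end{equation}
for all $k$, all $|x_0|\le M$, all error sequences bounded by $E$ and all sampling periods in $(0,T^\star)$. We seek the same estimate without $\gamma$, namely
\begin{equation}
\label{eq:goal}
\Pb\Big(|x(t)|\le\beta(|x_0|,t)+R\ \ \forall t\in[0,H]\Big)\ge1-\epsilon .
\end{equation}
The event in \eqref{eq:goal} includes the requirements that the solution exist on $[0,H]$ and that $t_k\ge H$ for some $k$.

\begin{definition}
\label{def:reject}
The errors can be \emph{rejected under exogenous sampling} if there exists $\beta\in\KL$ such that, for all $M,R,H,\epsilon>0$, there are a law $U$ and a number $T^\star>0$ for which \eqref{eq:goal} holds whenever $|x_0|\le M$ and $\{T_i\}\in\Phi(T^\star)$. They can be \emph{rejected under controller-driven sampling} if there exists $\beta\in\KL$ such that, for all $M,R,H,\epsilon>0$, there is a pair $(U,\tau)$ for which \eqref{eq:goal} holds whenever $|x_0|\le M$.
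\end{definition}

The distribution $\mu$ remains fixed while $R$ and $\epsilon$ decrease.

\begin{remark}
\label{rem:necessity}
Either property implies asymptotic controllability with $\sigma(s)=\beta(s,0)+s$. Given $x_0\ne0$, take $M=|x_0|$, $R=|x_0|/4$, $\epsilon=1/2$, and $H$ with $\beta(|x_0|,H)\le|x_0|/4$. Any realization in the event \eqref{eq:goal} then supplies the required input.
\end{remark}

\subsection{Lyapunov-type conditions}

The first lemma provides a control-Lyapunov function that is a minimum of finitely many smooth functions. It is proved in the Appendix.

\begin{lemma}
\label{lem:clf}
Let \eqref{eq:plant} be asymptotically controllable. There exists $\beta\in\KL$, with $\beta(s,0)\ge s$, such that the following holds. Given $M,R>0$, set $\bar M:=\beta(M,0)+R+1$ and $\X:=B_{\bar M}$. There exist $r\in(0,R]$, $c\in\R$, smooth functions $W_1,\dots,W_N:\R^n\to\R$ and inputs $v_1,\dots,v_N\in\U$ such that, with $W:=\min_jW_j$ and $K:=\{x\in\X:|x|\ge r\}$,
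\begin{enumerate}[a)]
\item\label{it:dec} $\nabla W_j(x)\cdot f(x,v_j)\le-4$ if $x\in K$ and $W_j(x)=W(x)$;
\item\label{it:hole} $W\le c$ on $B_r$;
\item\label{it:level} if $|x_0|\le M$, $t\ge0$, $x\in\X$ and $W(x)\le\max\{W(x_0)-t,c\}+4$, then $|x|\le\beta(|x_0|,t)+R$.
\end{enumerate}
\end{lemma}

The next lemma reduces \eqref{eq:goal} to conditions on a single sampling interval. It applies to both sampling scenarios.

\begin{lemma}
\label{lem:prob}
Consider the data of Lemma~\ref{lem:clf}, constants $C,\kappa>0$ and a continuous function $\tilde W$ with $W-1\le\tilde W\le W$ on $\X$. Suppose that $T_k\le1$, that $t_k\to\infty$, and that whenever $|x_k|\le\bar M-1$,
\begin{enumerate}[i)]
\item\label{it:step} the solution exists on $[t_k,t_{k+1}]$, stays in $\X$ and satisfies $W(x(t))\le W(x_k)+1$ there;
\item\label{it:drift} the quantity
\begin{equation*}
D_k:=\Ex_k\exp\big(\kappa[\tilde W(x_{k+1})-\tilde W(x_k)+T_k]\big)
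\end{equation*}
is at most $1$ if $|x_k|\ge r$, and at most $1+C\kappa\,\Ex_kT_k$ if $|x_k|<r$.
\end{enumerate}
Then \eqref{eq:goal} holds for all $|x_0|\le M$, provided that
\begin{equation}
\label{eq:kappa}
\big(1+C\kappa(H+1)\big)\exp(-\kappa)\le\epsilon .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Define $\ell(t):=\max\{W(x_0)-t,c\}$ and
\begin{equation*}
Z_k:=\exp\big(\kappa[\tilde W(x_k)-\ell(t_k)]\big).
\end{equation*}
Let $\nu$ be the first $k$ for which $Z_k>\exp(\kappa)$ or $t_k>H$. Suppose that $k<\nu$ and $x_k\in\X$. Then $W(x_k)\le\ell(t_k)+2$, so $|x_k|\le\bar M-1$ by \ref{it:level}). By \ref{it:step}), on $[t_k,t_{k+1}]$ we have $x(t)\in\X$ and $W(x(t))\le\ell(t_k)+3\le\ell(t)+4$. Induction and \ref{it:level}) show that the bound in \eqref{eq:goal} holds up to time $t_\nu$. It can therefore fail on $[0,H]$ only if $Z_\nu>\exp(\kappa)$.

Since $\ell(t_k)-\ell(t_{k+1})\le T_k$, we have $\Ex_kZ_{k+1}\le Z_kD_k$ for $k<\nu$. If $|x_k|<r$, then $Z_k\le1$ by \ref{it:hole}). In both cases of \ref{it:drift}) we thus obtain $\Ex_kZ_{k+1}\le Z_k+C\kappa\,\Ex_kT_k$. Because $Z_0\le1$ and $t_\nu\le H+1$, summation gives $\Ex Z_{\min\{k,\nu\}}\le1+C\kappa(H+1)$ for all $k$. Markov's inequality and \eqref{eq:kappa} complete the proof.
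\end{IEEEproof}

\subsection{Information carried by one noisy sample}

We need three facts about a single sample $x+e$. First, any continuous function of $x$ can be approximately recovered in the mean.

\begin{lemma}
\label{lem:deconv}
Let $\mu$ be arbitrary, let $\X$ be compact, let $\varphi:\X\to\R^m$ be continuous and let $\delta>0$. There exists an $\R^m$-valued trigonometric polynomial $U$ such that $|\Ex U(x+e)-\varphi(x)|\le\delta$ for all $x\in\X$.
\end{lemma}

\begin{IEEEproof}
By continuity, $\hat\mu(\omega)\ne0$ for $\omega$ near $0$. For such $\omega$, the function $\exp(\ii\,\omega\cdot y)/\hat\mu(\omega)$ evaluated at $y=x+e$ has mean $\exp(\ii\,\omega\cdot x)$. Taking real and imaginary parts, we recover exactly every trigonometric polynomial with sufficiently small frequencies. These are dense in the continuous functions on $\X$. Indeed, ordinary polynomials $q$ are dense, and $q(x)$ is the uniform limit on $\X$ of $q(\sin(sx_1)/s,\dots,\sin(sx_n)/s)$ as $s\to0^+$. The frequencies of the latter function have norm at most $s\deg q$.
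\end{IEEEproof}

Second, a high-frequency phase of the sample acts as a source of random numbers. This is a form of Wiener's lemma on atomless measures.

\begin{lemma}
\label{lem:freq}
If $\mu$ is atomless, there is a sequence $\{\omega_s\}\subset\R^n$ such that $\hat\mu(\zeta+l\omega_s)\to0$ as $s\to\infty$, for every $\zeta\in\R^n$ and every integer $l\ne0$. Consequently, $(e,\ \omega_s\cdot e\bmod2\pi)$ converges in distribution to $(e,\vartheta)$, where $\vartheta$ is uniform on the circle and independent of $e$.
\end{lemma}

\begin{IEEEproof}
Let $e'$ be an independent copy of $e$. If $\omega$ is drawn from the centered Gaussian distribution with covariance $a^2I$, the mean of $|\hat\mu(\zeta+l\omega)|^2$ is at most $\Ex\exp(-a^2|e-e'|^2/2)$. As $a\to\infty$, this tends to $\Pb(e=e')=0$. Hence finitely many of the numbers $\hat\mu(\zeta+l\omega)$ can always be made simultaneously small. We exhaust the pairs $(\zeta,l)$ with $\zeta$ rational, and extend to all $\zeta$ by uniform continuity of $\hat\mu$. The last assertion follows from L\'evy's continuity theorem on the product of $\R^n$ and the circle.
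\end{IEEEproof}

Third, a single sample can locate the state as accurately as desired if we are allowed to discard most samples. This requires a condition on the tails.

\begin{definition}
\label{def:light}
The distribution $\mu$ has \emph{light tails} if the convex set
\begin{equation*}
\Theta_\mu:=\{\theta\in\R^n:\Ex\exp(\theta\cdot e)<\infty\}
\end{equation*}
contains balls (with any centers) of arbitrarily large radius.
\end{definition}

Bounded errors and Gaussian errors satisfy $\Theta_\mu=\R^n$.

\begin{lemma}
\label{lem:select}
Let $\mu$ be atomless with light tails, let $K$ be compact and nonempty, and let $\delta,\eta>0$. There exist points $z_1,\dots,z_l\in K$, disjoint Borel sets $S_1,\dots,S_l\subset\R^n$ and $P_0>0$ such that, for all $x\in K$,
\begin{gather}
P(x):=\sum_{i=1}^l\Pb(x+e\in S_i)\ge P_0,\label{eq:sel1}\\
\sum_{i:\,|z_i-x|>\delta}\Pb(x+e\in S_i)\le\eta P(x).\label{eq:sel2}
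\end{gather}
\end{lemma}

\begin{IEEEproof}
Choose the $z_i$ so that every point of $K$ lies within $\delta/2$ of one of them, and choose $L>0$ with $l\exp(-3L\delta^2/8)\le\eta/4$. By Definition~\ref{def:light}, there is $\theta_0$ such that $\theta_i:=\theta_0+Lz_i\in\Theta_\mu$ for all $i$. Set
\begin{equation*}
a_i(y):=\frac{\exp(\theta_i\cdot y-L|z_i|^2/2)}{\Ex\exp(\theta_i\cdot e)},\qquad b_i(x):=\Ex a_i(x+e).
\end{equation*}
Then
\begin{equation*}
b_i(x)=\exp\big(\theta_0\cdot x+L|x|^2/2\big)\exp\big(-L|x-z_i|^2/2\big).
\end{equation*}
The first factor does not depend on $i$. Comparing with the point $z_i$ nearest to $x$, we obtain
\begin{equation}
\label{eq:far}
\sum_{i:\,|z_i-x|>\delta}b_i(x)\le\frac\eta4\sum_{i=1}^lb_i(x),\qquad x\in K .
\end{equation}

It remains to find sets whose probabilities are comparable to the weights $b_i$. By Dini's theorem, there is $\Gamma>0$ such that the continuous functions $q_i:=\min\{a_i,\Gamma\}/(l\Gamma)$ satisfy
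\begin{equation*}
\tfrac34b_i(x)\le l\Gamma\,\Ex q_i(x+e)\le b_i(x),\qquad x\in K.
\end{equation*}
Let $Q_0:=0$ and $Q_i:=q_1+\dots+q_i\le1$. With $\omega_s$ from Lemma~\ref{lem:freq}, let $S_i^s$ be the set of $y$ for which the fractional part of $\omega_s\cdot y/(2\pi)$ lies in $[Q_{i-1}(y),Q_i(y))$. For each $s$ these sets are disjoint, and
\begin{equation}
\label{eq:unif}
\Pb(x+e\in S_i^s)\to\Ex q_i(x+e)\quad\text{uniformly on }K .
\end{equation}
To verify \eqref{eq:unif}, it suffices by compactness to consider points $x^s\in K$ and a subsequence along which $x^s\to x$ and $\omega_s\cdot x^s$ converges modulo $2\pi$. By Lemma~\ref{lem:freq}, the pair $(x^s+e,\ \omega_s\cdot(x^s+e)\bmod2\pi)$ then converges in distribution to $(x+e,\vartheta)$. Under this limit, the set $\{(y,\vartheta):Q_{i-1}(y)\le\vartheta/(2\pi)<Q_i(y)\}$ has probability $\Ex q_i(x+e)$ and its boundary has probability zero. The portmanteau theorem gives \eqref{eq:unif}.

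Each $b_i$ has a positive minimum on $K$. Hence, for large $s$, the sets $S_i:=S_i^s$ satisfy $\frac12b_i(x)\le l\Gamma\,\Pb(x+e\in S_i)\le2b_i(x)$ on $K$. Together with \eqref{eq:far}, this yields \eqref{eq:sel1} and \eqref{eq:sel2}.
\end{IEEEproof}

\section{Main Results}
\label{sec:main}

We begin with control-affine plants, for which the controller needs no authority over the sampling periods. The law has two terms. The first reproduces a smooth feedback in the mean. The second turns the measurement errors into a weak diffusion, which moves the state away from the points where that smooth feedback would stall.

\begin{theorem}
\label{thm:affine}
Let the plant be control-affine with unconstrained inputs and let $\mu$ be atomless. Then the errors can be rejected under exogenous sampling if and only if the plant is asymptotically controllable. In that case $\beta$ can be chosen independently of $\mu$, and each $U(\cdot,T)$ can be taken to be a trigonometric polynomial, with $\sup_y|U(y,T)|=O(T^{-1/2})$ as $T\to0$.
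\end{theorem}

\begin{IEEEproof}
Necessity is Remark~\ref{rem:necessity}. For sufficiency, fix $M,R,H,\epsilon>0$ and take $\beta$ and the other data from Lemma~\ref{lem:clf}. Let $\lambda:=1+\max_j|v_j|^2$ and
\begin{equation*}
Y_j:=G^\top\nabla W_j,\qquad g_j:=\nabla W_j\cdot f_0-\lambda|Y_j|^2 .
\end{equation*}
Since $Y_j\cdot v_j\ge-\lambda|Y_j|^2-|v_j|^2/(4\lambda)$, we have $g_j\le\nabla W_j\cdot f(\cdot,v_j)+1/4$. By Lemma~\ref{lem:clf}\ref{it:dec}) and compactness, there is $b>0$ such that
\begin{equation}
\label{eq:near}
g_j(x)\le-3\quad\text{if }x\in K\text{ and }W_j(x)\le W(x)+b .
\end{equation}
For $\kappa\ge\max\{1,\ln N\}$, define
\begin{gather*}
\Psi:=\Big(\sum_j\exp(-\kappa W_j)\Big)^{-1},\qquad\tilde W:=\kappa^{-1}\ln\Psi,\\
p_j:=\Psi\exp(-\kappa W_j),\qquad Y:=\sum_jp_jY_j .
\end{gather*}
Then $\sum_jp_j=1$ and $W-1\le\tilde W\le W$. Differentiation gives $\nabla\tilde W=\sum_jp_j\nabla W_j$, $\nabla\Psi=\kappa\Psi\nabla\tilde W$ and
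\begin{multline}
\label{eq:hess}
\frac{\nabla^2\Psi}{\kappa\Psi}=\sum_jp_j\nabla^2W_j-\kappa\sum_jp_j\nabla W_j\nabla W_j^\top\\+2\kappa\nabla\tilde W\nabla\tilde W^\top .
\end{multline}

By Lemma~\ref{lem:deconv}, there is a trigonometric polynomial $U_\kappa$ with
\begin{equation}
\label{eq:mean}
|\Ex U_\kappa(x+e)+2\lambda Y(x)|\le1/\kappa,\qquad x\in\X .
\end{equation}
By Lemma~\ref{lem:freq}, for each $T>0$ there is $\omega$ such that $|\hat\mu(l\omega)|\le T$ for $l=1,\dots,2m$. Let $\xi_T(y)\in\R^m$ have components $\sqrt2\cos(l\,\omega\cdot y)$, $l=1,\dots,m$. Then $|\xi_T|^2\le2m$, and the product formula for cosines gives, uniformly in $x$,
\begin{equation}
\label{eq:xi}
\Ex\,\xi_T(x+e)=O(T),\quad\Ex\,(\xi_T\xi_T^\top)(x+e)=I+O(T).
\end{equation}
The control law is
\begin{equation}
\label{eq:law}
U(y,T):=U_\kappa(y)+\sqrt{\frac{2\lambda}{\kappa T}}\;\xi_T(y).
\end{equation}
Let $x^+$ denote the exact state reached from $x$ by applying $u=U(x+e,T)$ for time $T$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $T\to0$ with $\kappa$ fixed, and are uniform in $e$ and in $|x|\le\bar M-1$. Since $|u|=O(T^{-1/2})$, the state moves by $O(T^{1/2})$ during the interval. Condition~\ref{it:step}) of Lemma~\ref{lem:prob} therefore holds for small $T$.

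\begin{claim}
\label{clm:gen}
There is $C_1>0$, independent of $\kappa$, such that
\begin{equation}
\label{eq:gen}
\frac{\Ex\Psi(x^+)}{\Psi(x)}\le1+\kappa T\Big[\sum_jp_j(x)g_j(x)+\frac{C_1}\kappa\Big]+o(T).
\end{equation}
\end{claim}

\emph{Proof of Claim~\ref{clm:gen}:}
Comparing the exact model with the Euler model, we write
\begin{equation*}
\Delta:=x^+-x=T\big(f_0(x)+G(x)u\big)+\rho .
\end{equation*}
For a constant $C_0$ determined by the bounds and Lipschitz constants of $f_0$ and $G$ on $\X$,
\begin{equation}
\label{eq:euler}
|\rho|\le C_0T^2(1+|u|)^2\le4m\lambda C_0T/\kappa+o(T).
\end{equation}
From \eqref{eq:mean}--\eqref{eq:euler}, there is $C_0'$ independent of $\kappa$ with
\begin{equation*}
|\Ex\Delta-T(f_0-2\lambda GY)|\le C_0'T/\kappa+o(T),
\end{equation*}
where all functions are evaluated at $x$. Moreover, $\Delta=\sqrt{2\lambda T/\kappa}\,G\,\xi_T(x+e)+O(T)$, so that
\begin{equation*}
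\Ex\,\Delta\Delta^\top=(2\lambda T/\kappa)GG^\top+o(T),\qquad|\Delta|^3=o(T).
\end{equation*}
We expand $\Psi$ to second order at $x$, take expectations and divide by $\Psi(x)$. Up to $o(T)$, the first-order term is at most
\begin{equation*}
\kappa T\Big[\sum_jp_j\nabla W_j\cdot f_0-2\lambda|Y|^2+\frac{C_0'}\kappa|\nabla\tilde W|\Big].
\end{equation*}
By \eqref{eq:hess}, the second-order term equals, up to $o(T)$,
\begin{multline*}
\kappa T\Big[\frac\lambda\kappa\sum_jp_j\operatorname{tr}\big(G^\top\nabla^2W_jG\big)\\-\lambda\sum_jp_j|Y_j|^2+2\lambda|Y|^2\Big].
\end{multline*}
The terms in $|Y|^2$ cancel in the sum. The traces and $|\nabla\tilde W|$ are bounded on $\X$ independently of $\kappa$, and \eqref{eq:gen} follows.\mer

Let $\bar g:=\max_j\max_{\X}|g_j|$ and $C:=\bar g+C_1+2$. The bracket in \eqref{eq:gen} is at most $C-2$ on $\X$. If $W_j(x)>W(x)+b$, then $p_j(x)\le\exp(-\kappa b)$. By \eqref{eq:near}, on $K$ the bracket is therefore at most
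\begin{equation*}
-3+N(\bar g+3)\exp(-\kappa b)+C_1/\kappa .
\end{equation*}
Fix $\kappa$ so large that this is at most $-2$ and that \eqref{eq:kappa} holds. Multiplying \eqref{eq:gen} by $\exp(\kappa T)$, we find that $D_k\le1-\kappa T_k+o(T_k)$ if $|x_k|\ge r$, and $D_k\le1+(C-1)\kappa T_k+o(T_k)$ otherwise. Hence there is $T^\star\in(0,1]$ such that Lemma~\ref{lem:prob} applies to every $\{T_i\}\in\Phi(T^\star)$. This proves \eqref{eq:goal}.
\end{IEEEproof}

\begin{remark}
The design does not use the exact discrete-time model. However, \eqref{eq:law} is not bounded uniformly in $T$, as the sufficient conditions for model consistency in \cite{VH18} require. This is why the model mismatch is estimated directly in \eqref{eq:euler}.
\end{remark}

\begin{remark}
Under uniform sampling, one law serves all specifications. Let $U^i$ and $T_i^\star$ correspond to $M=H=i$ and $R=\epsilon=1/i$, with $T_i^\star$ decreasing to zero, and use $U^i(\cdot,T)$ for $T\in[T_{i+1}^\star,T_i^\star)$. For all $M,R,H,\epsilon$, this law satisfies \eqref{eq:goal} for every sufficiently small constant period.
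\end{remark}

Theorem~\ref{thm:affine} relies on cancellation between large inputs, which is unavailable under input constraints. Our second result replaces it with a different mechanism. A controller that selects the sampling period can discard a sample by requesting the next one almost at once.

\begin{theorem}
\label{thm:general}
Consider any plant \eqref{eq:plant}, and let $\mu$ be atomless with light tails. Then the errors can be rejected under controller-driven sampling if and only if the plant is asymptotically controllable. In that case $\beta$ can be chosen independently of $\mu$, the map $U$ can be taken to have finitely many values, and $\tau$ can be taken to have at most two values, both below any prescribed positive bound.
\end{theorem}

\begin{IEEEproof}
Necessity is Remark~\ref{rem:necessity}. For sufficiency, fix $M,R,H,\epsilon>0$, take the data of Lemma~\ref{lem:clf}, and let $\tilde W:=W$. Let $F$ bound all $|f(\cdot,v_j)|$ on $\X$, let $L$ bound all $|\nabla W_j|$ on $\X$, and set $C_1:=LF+1$. Fix $\kappa\ge1$ satisfying \eqref{eq:kappa} with $C=2C_1$. For $z\in K$, let $j(z)$ be an index with $W_{j(z)}(z)=W(z)$. By Lemma~\ref{lem:clf}\ref{it:dec}) and uniform continuity, there is $\delta_0\in(0,1]$ such that
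\begin{equation}
\label{eq:three}
\nabla W_{j(z)}(x)\cdot f(x,v_{j(z)})\le-3
\end{equation}
for all $z\in K$ and $x\in\X$ with $|x-z|\le\delta_0$.

Choose $h>0$ below the prescribed bound, with $Fh\le\delta_0/2$ and $C_1\kappa h\le1$. Choose $\delta\in(0,\delta_0/2]$ with $2L\delta\le h$, and $\eta>0$ with $\varrho:=\exp(-\kappa h)+3\eta<1$. Apply Lemma~\ref{lem:select} to $K$, $\delta$ and $\eta$. Finally, choose $h_0\in(0,h)$ such that
\begin{equation}
\label{eq:h0}
\exp(C_1\kappa h_0)\le1+P_0(1-\varrho).
\end{equation}
The controller is
\begin{equation}
\label{eq:law2}
\big(U(y),\tau(y)\big):=\begin{cases}(v_{j(z_i)},\,h)&\text{if }y\in S_i,\\(v_1,\,h_0)&\text{if }y\notin\bigcup_iS_i .\end{cases}
\end{equation}
We say that the sample is \emph{accepted} in the first case.

Let $|x_k|\le\bar M-1$. During the next interval the state moves by at most $Fh\le1/2$, and $W$ grows by at most $LFT_k\le1$. Thus condition~\ref{it:step}) of Lemma~\ref{lem:prob} holds. In addition, the random variable $\zeta:=\exp(\kappa[W(x_{k+1})-W(x_k)+T_k])$ satisfies
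\begin{equation}
\label{eq:zeta}
\zeta\le\exp(C_1\kappa T_k)\le1+2C_1\kappa T_k\le3 .
\end{equation}
This gives condition~\ref{it:drift}) for $|x_k|<r$.

Now let $|x_k|\ge r$. Suppose that $\hat x_k\in S_i$ with $|z_i-x_k|\le\delta$, and write $j=j(z_i)$. Then $W_j(x_k)\le W(x_k)+2L\delta\le W(x_k)+h$. The state stays within $\delta_0$ of $z_i$, so \eqref{eq:three} yields
\begin{equation*}
W(x_{k+1})\le W_j(x_{k+1})\le W_j(x_k)-3h\le W(x_k)-2h ,
\end{equation*}
that is, $\zeta\le\exp(-\kappa h)$. We use \eqref{eq:zeta} for the remaining outcomes. With $P=P(x_k)$, it follows from \eqref{eq:sel1}, \eqref{eq:sel2} and \eqref{eq:h0} that
\begin{align*}
D_k&\le P\exp(-\kappa h)+3\eta P+(1-P)\exp(C_1\kappa h_0)\\
&\le\exp(C_1\kappa h_0)-P(1-\varrho)\le1 .
\end{align*}
Since $h_0\le T_k\le h\le1$, Lemma~\ref{lem:prob} gives \eqref{eq:goal}.
\end{IEEEproof}

The same mechanism can be combined with a worst-case design such as that of \cite{VH18}. Suppose that the measurement also contains an unknown deterministic error $d_k$, so that
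\begin{equation}
\label{eq:meas2}
\hat x_k=x_k+d_k+e_k .
\end{equation}
The gain $\gamma$ then needs to be applied only to $d_k$. Recall that a law $U_0$ is locally uniformly bounded if, for each $\rho>0$, it is bounded on $B_\rho\times(0,T_\rho)$ for some $T_\rho>0$.

\begin{theorem}
\label{thm:bias}
Let $\mu$ be atomless with light tails. Suppose that a locally uniformly bounded law $U_0$ makes the exact closed loop SP-ISS-VSR with functions $\beta$ and $\gamma$. Then, for all $M,E,R,H,\epsilon>0$, there is a controller-driven pair $(U,\tau)$ with the following property. Under \eqref{eq:meas2}, if $|x_0|\le M$ and $\|\{d_i\}\|\le E$, then with probability at least $1-\epsilon$,
\begin{equation}
\label{eq:bias}
|x(t)|\le\beta(|x_0|,t)+\gamma(\|\{d_i\}\|)+R\quad\forall t\in[0,H].
\end{equation}
\end{theorem}

\begin{IEEEproof}
We may assume that $R\le1$. Let $\bar M:=M+\beta(M,0)+\gamma(E)+2$ and $K:=B_{\bar M+E}$. The inputs $U_0(z,T)$, for $z\in K$ and small $T$, form a bounded set. Let $F$ and $L$ be a bound and a Lipschitz constant of $f$ on $B_{\bar M}$ for these inputs. Choose $\delta\in(0,R/5]$ with $\gamma(s+2\delta)\le\gamma(s)+R/5$ for $s\le E$. Choose $h>0$ so small that the preceding bounds apply, that \eqref{eq:ISS} holds with period $h$ for the data $(M,E+1,R/5)$, that $Fh\le R/5$, and that
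\begin{equation}
\label{eq:betacont}
\beta(s,t')\le\beta(s,t)+R/5
\end{equation}
whenever $s\le M$, $t,t'\in[0,H]$ and $|t-t'|\le2h$. Let $J:=\lceil H/h\rceil$, and apply Lemma~\ref{lem:select} to $K$, $\delta$ and $\eta:=\epsilon/(2J)$. Define $(U,\tau)$ to be $(U_0(z_i,h),h)$ on $S_i$ and $(U_0(0,h),h_0)$ elsewhere.

Stop the process when $J$ accepted inputs have been applied in full or when the state leaves $B_{\bar M}$. Until then, $x_k+d_k\in K$. Call a sample \emph{misread} if it falls in some $S_i$ with $|z_i-x_k-d_k|>\delta$. At most $J$ samples are accepted. Summing \eqref{eq:sel1} and \eqref{eq:sel2} over $k$, we see that the expected number of samples is at most $J/P_0$ and that the expected number of misread samples is at most $\eta J=\epsilon/2$. Hence, if $h_0$ is small enough, the following event has probability at least $1-\epsilon$: no sample is misread, and the total length $w$ of the short intervals satisfies $w\le h$ and $Fw\exp(LJh)\le\delta$.

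On this event, let $y_j$ be the state obtained from $x_0$ by applying only the first $j$ accepted inputs, each for time $h$. We argue by induction on $j$, for as long as both trajectories remain in $B_{\bar M}$. A short interval increases the distance between them by at most $Fh_0$, and a long interval multiplies it by at most $\exp(Lh)$. Thus $|x(t)-y_j|\le\delta$ from the end of the $j$th long interval (from $t=0$ if $j=0$) to the start of the next one. The next accepted input is therefore $U_0(y_j+d_j',h)$ with $|d_j'|\le\|\{d_i\}\|+2\delta$. So $\{y_j\}$ is a solution of the closed loop under $U_0$ with errors $d_j'$, and \eqref{eq:ISS} gives
\begin{equation*}
|y_j|\le\beta(|x_0|,jh)+\gamma(\|\{d_i\}\|)+2R/5 .
\end{equation*}
Between the ends of the $j$th and $(j+1)$th long intervals, we have $|t-jh|\le2h$ and $|x(t)-y_j|\le\delta+Fh\le2R/5$. Both trajectories thus stay in the interior of $B_{\bar M}$, which closes the induction. Together with \eqref{eq:betacont}, these bounds give \eqref{eq:bias}.
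\end{IEEEproof}

We next show that Theorem~\ref{thm:general} needs both controller-driven sampling and a condition on the tails. Given a unit vector $w$, write $x=sw+x^\perp$ with $x^\perp\cdot w=0$. For $A\ge4$, consider the plant
\begin{equation}
\label{eq:bad}
\dot s=(1-1/A)s+|s|u,\quad\dot x^\perp=-x^\perp,\quad\U=[-1,1].
\end{equation}
It is asymptotically controllable, because the constant input $u=-\operatorname{sign}s(0)$ gives $\dot s=-s/A$.

\begin{theorem}
\label{thm:negative}
Let $\mu$ have a density $p$, and consider the plant \eqref{eq:bad}.
\begin{enumerate}[i)]
\item\label{it:neg1} The errors cannot be rejected under exogenous sampling, even if only one constant period, selected together with the law, has to be handled.
\item\label{it:neg2} Suppose that, for some $C\ge1$,
\begin{equation}
\label{eq:ratio}
p(y+sw)\le Cp(y)\qquad\forall y\in\R^n,\ |s|\le1 ,
\end{equation}
and that $A\ge2C^2$. Then the errors cannot be rejected under controller-driven sampling either.
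\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:negative}. For log-concave densities there is no gap between Theorems~\ref{thm:general} and~\ref{thm:negative}. The following consequence is proved in the Appendix.

\begin{corollary}
\label{cor:logconcave}
Let $\mu$ have a log-concave density on $\R^n$. The errors can be rejected under controller-driven sampling for every asymptotically controllable plant on $\R^n$ if and only if $\mu$ has light tails. For a density proportional to $\exp(-|y/\varsigma|^a)$, with $a,\varsigma>0$, the same property holds if and only if $a>1$, regardless of the scale $\varsigma$.
\end{corollary}

\section{Examples}
\label{sec:examples}

\subsection{The two mechanisms under Gaussian errors}

Let $n=1$ and let $e$ be centered Gaussian with variance $\varsigma^2$. For the plant $\dot x=x^3+u$, it is shown in \cite{VH18} that a bounded error can make the loop with $u=-\hat x-\hat x^3$ diverge. With random errors, the correction behind Lemma~\ref{lem:deconv} can be written down exactly, since
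\begin{equation*}
\Ex\big[-\hat x-\hat x^3+3\varsigma^2\hat x\big]=-x-x^3
\end{equation*}
for every $x$ and every $\varsigma$. The nonlinearity is cancelled in the mean, although no individual sample need be accurate.

For the plant \eqref{eq:bad}, Theorem~\ref{thm:negative}\ref{it:neg1}) excludes any correction of this kind. Here the controller needs only the sign of $x$, and the sets $S_i$ can be replaced by two half-lines. Apply $u=-\operatorname{sign}\hat x$ for time $h$ if $|\hat x|>L$, and apply $u=0$ for time $h_0$ otherwise. The densities of $\hat x$ at $-y$ and at $y$ are in the ratio $\exp(-2xy/\varsigma^2)$. For $|x|\ge r$, an accepted sample therefore has the wrong sign with conditional probability at most $\eta=\exp(-2Lr/\varsigma^2)$, which is small for large $L$. The acceptance probability is at least $P_0=\Pb(|e|>L)$.

This example also shows what the construction costs. The threshold $L$ is at least of order $\varsigma^2/r$, and \eqref{eq:h0} takes $h_0$ small compared with $P_0h$. The short period is then exponentially small in $\varsigma^2/r^2$.

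\subsection{Asymptotic controllability without rejection}
\label{sec:negative}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:negative}]
We treat both cases together, regarding a constant period as a constant map $\tau$. We start from $x^\perp(0)=0$, so that $x=sw$ at all times. Let $\tilde\tau:=\min\{\tau,1\}$ and
\begin{align*}
m_+(s)&:=\Ex\big[(\tilde\tau\,\mathbf 1_{\{U\ge0\}})(sw+e)\big],\\
m_-(s)&:=\Ex\big[(\tilde\tau\,\mathbf 1_{\{U<0\}})(sw+e)\big].
\end{align*}
There is $r_0>0$, independent of the controller, such that $m_+(0)\ge m_-(0)$ implies
\begin{equation}
\label{eq:odds}
m_-(s)\le(A/2)\,m_+(s),\qquad|s|\le r_0,
\end{equation}
and likewise with the subscripts exchanged. In case~\ref{it:neg2}), take $r_0=1$. Then \eqref{eq:ratio} gives $m_-(s)\le Cm_-(0)\le Cm_+(0)\le C^2m_+(s)$. In case~\ref{it:neg1}), continuity of translations in $L^1$ provides $r_0$ such that shifting $\mu$ by $sw$, with $|s|\le r_0$, changes no probability by more than $1/6$. Since $\tilde\tau$ is constant, $m_+(s)\ge\tilde\tau/3$ and $m_-(s)\le2\tilde\tau/3$. Then \eqref{eq:odds} follows from $A\ge4$.

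Suppose that rejection holds with some $\beta\in\KL$, and let $A':=1+A/2$. Choose $M\in(0,r_0]$ with $\beta(M,0)\le r_0/2$. Then choose $R\in(0,r_0/2]$ and $H,\epsilon>0$ such that
\begin{equation}
\label{eq:specs}
A'\Big(\frac{\beta(M,H)+R}M\Big)^A\le\frac13,\qquad\epsilon A'\Big(\frac{r_0}M\Big)^A\le\frac13 .
\end{equation}
Take a controller that satisfies \eqref{eq:goal} for these data. Assume that $m_+(0)\ge m_-(0)$, and start from $s(0)=M$. In the opposite case one starts from $s(0)=-M$ and applies the same argument to $|s|$, with the two classes of inputs exchanged.

The coordinate $s$ remains positive. It satisfies $\dot s\ge s/2$ when $u\ge0$, and $\dot s\ge-s/A$ always. With $\tilde T_k:=\min\{T_k,1\}$, define $Z_0:=1$ and
\begin{equation*}
Z_{k+1}:=\begin{cases}(1+A\tilde T_k/2)Z_k&\text{if }u_k\ge0,\\(1-\tilde T_k)Z_k&\text{if }u_k<0 .\end{cases}
\end{equation*}
We have $1+A\tilde T_k/2\le\exp(AT_k/2)$ and $0\le1-\tilde T_k\le\exp(-T_k)$. Induction thus gives $0\le Z_k\le(s(t_k)/M)^A$. Considering the two cases separately, we also obtain
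\begin{equation}
\label{eq:Zbound}
Z_{k+1}\le A'\big(s(t)/M\big)^A\qquad\forall t\in[t_k,t_{k+1}].
\end{equation}

Let $\nu$ be the first $k$ with $s(t_k)>r_0$ or $t_k\ge H$, and let $\nu=\infty$ if there is none. By \eqref{eq:odds}, the process $Z_{\min\{k,\nu\}}$ is a submartingale. By \eqref{eq:Zbound} at $t=t_k$, it is bounded by $A'(r_0/M)^A$. Its limit $Z_\infty$ therefore exists and satisfies $\Ex Z_\infty\ge1$. On the event in \eqref{eq:goal} we have $s\le r_0$ on $[0,H]$, so $\nu$ is finite and $H\in[t_{\nu-1},t_\nu]$. On that event, \eqref{eq:specs} and \eqref{eq:Zbound} give $Z_\infty\le1/3$. By \eqref{eq:specs}, its complement contributes at most $1/3$ to the mean. Hence $\Ex Z_\infty\le2/3$, which is a contradiction.
\end{IEEEproof}

\section{Conclusions}
\label{sec:conclusions}

We have studied memoryless sampled-data control under i.i.d.\ measurement errors with a known atomless distribution. In the semiglobal practical, finite-horizon and high-probability sense of Definition~\ref{def:reject}, the size of the errors is no obstacle to stabilization. Asymptotic controllability is necessary and sufficient for control-affine plants with unconstrained inputs under any sufficiently fast sampling. It is also necessary and sufficient for general plants under controller-driven sampling when the errors have light tails. For log-concave densities, this tail condition is exactly what is needed to cover all plants. Authority over the sampling period can therefore achieve what no uniform sampling rate achieves. We have not addressed the best possible sampling rates, distributions with atoms, or errors that are dependent or whose distribution is unknown.

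\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:clf}]
Fix $x\ne0$. Let $\phi:[0,t_f]\to\R^n$ be a trajectory given by Definition~\ref{def:AC}, stopped when it first reaches $B_{|x|/2}$, and let $u(\cdot)$ be its right-continuous input. Let $L$ be a Lipschitz constant of $f(\cdot,u(t))$ on $B_{2\sigma(|x|)}$ for all $t$. Define $b:=|x|/(10t_f)$, the annulus $\mathcal A_x:=\{y:|x|/2\le|y|\le2\sigma(|x|)\}$, and
\begin{equation*}
\psi_t(y):=\tfrac45|x|-2bt+\Gamma\exp(-2Lt)\,|y-\phi(t)|^2 .
\end{equation*}
Then $\psi_t\ge\frac35|x|$ for $t\in[0,t_f]$, and $\psi_0(x)<|x|$. Fix $\Gamma$ so large that
\begin{equation}
\label{eq:psi}
\psi_t(y)\le|y|\ \Rightarrow\ y\in\mathcal A_x\ \text{ and }\ t<t_f .
\end{equation}
This is possible for two reasons. First, $|y-\phi(t)|\ge|y|/2$ when $|y|>2\sigma(|x|)$. Second, $|y|\le|x|/2+|y-\phi(t_f)|$ for all $y$. For $y\in\mathcal A_x$ and $t<t_f$, the Lipschitz condition gives
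\begin{equation}
\label{eq:HJ}
\partial_t\psi_t(y)+\nabla\psi_t(y)\cdot f(y,u(t))\le-2b,
\end{equation}
where $\partial_t$ is the right derivative. Choose a grid $0=s_0<\dots<s_l=t_f$ that contains the switching times of $u$. Take it so fine that, for $y\in\mathcal A_x$, the derivative $\partial_t\psi_t(y)$ varies by at most $b$ on each $[s_i,s_{i+1})$. If $y\in\mathcal A_x$ and $\psi_{s_i}(y)\le\psi_{s_{i+1}}(y)$, then this derivative is at least $-b$ at $t=s_i$, and \eqref{eq:HJ} yields
\begin{equation}
\label{eq:good}
\nabla\psi_{s_i}(y)\cdot f(y,u(s_i))\le-b .
\end{equation}

The open set $\{y:\psi_0(y)<|y|\}$ contains $x$. For each integer $i$, cover the annulus $\{2^i\le|y|\le2^{i+1}\}$ by finitely many such sets, with $x$ in that annulus. The corresponding sets $\mathcal A_x$ form a locally finite family in $\R^n\setminus\{0\}$. For $y\ne0$, let $V_0(y)$ be the infimum of the grid functions $\psi_{s_i}(y)$ over all selected points $x$. Then $V_0(y)<|y|$. By \eqref{eq:psi}, on each compact subset of $\R^n\setminus\{0\}$ the function $V_0$ is the minimum of finitely many grid functions. Any grid function that attains the minimum at $y$ has $y\in\mathcal A_x$ and $s_i<t_f$, and hence satisfies \eqref{eq:good}. It also follows that $V_0(y)\ge\frac12\sigma^{-1}(|y|/2)$.

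Only finitely many values of $b$ occur while $V_0(y)$ ranges over a compact subset of $(0,\infty)$. There is thus a smooth $a:(0,\infty)\to(0,\infty)$, with $a(s)\le s$, such that $4a(V_0(y))\le b$ for every grid function that attains the minimum at $y$. The function $\chi(s):=\int_1^sd\xi/a(\xi)$ is an increasing bijection from $(0,\infty)$ to $\R$. Let $V:=\chi\circ V_0$. Then $V$ is locally a finite minimum of the smooth functions $\chi\circ\psi_{s_i}$. Wherever one of them attains the minimum, its derivative along $f(\cdot,u(s_i))$ is at most $-4$. Moreover, there are $\alpha_1,\alpha_2\in\Kinf$ with
\begin{equation*}
\alpha_1(|y|)\le\exp V(y)\le\alpha_2(|y|),\qquad y\ne0 .
\end{equation*}
Define $\beta(s,t):=\alpha_1^{-1}\big(\exp(4-t)\,\alpha_2(s)\big)$, which satisfies $\beta(s,0)\ge s$.

Given $M$ and $R$, choose $r\in(0,R]$ with $\beta(r,0)\le R$, and set $c:=\ln\alpha_2(r)$. Let $W_1(y):=c-1+|y|^2/r_1^2$, where $r_1\in(0,r)$ is so small that $W_1>V$ on $K$, and let $v_1\in\U$ be arbitrary. Let $W_2,\dots,W_N$ be finitely many of the functions $\chi\circ\psi_{s_i}$ whose minimum equals $V$ on $\{r_1\le|y|\le\bar M\}$, and let $v_2,\dots,v_N$ be their inputs $u(s_i)$.

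On $K$ we have $W=V<W_1$, which gives \ref{it:dec}). Property~\ref{it:hole}) holds because $W_1\le c$ on $B_{r_1}$ and $V\le c$ on $B_r\setminus\{0\}$. Property~\ref{it:level}) is trivial if $|x|<r$. Otherwise $\alpha_1(|x|)\le\exp W(x)$, while $\exp W(x_0)\le\max\{\alpha_2(|x_0|),\alpha_2(r)\}$. The hypothesis of \ref{it:level}) then gives $|x|\le\max\{\beta(|x_0|,t),\beta(r,0)\}\le\beta(|x_0|,t)+R$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:logconcave}]
Sufficiency is Theorem~\ref{thm:general}. For necessity, suppose that $\Theta_\mu$ contains no ball of radius $\rho$. After a change on a null set, the density is $p=\exp(-\psi)$ with $\psi$ proper, convex and lower semicontinuous. Integrability implies that $\psi(y)\ge c_1|y|-c_2$ for some $c_1>0$ and $c_2\in\R$. Hence $0$ is an interior point both of $\Theta_\mu$ and of the domain of the conjugate function $\psi^*$.

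By John's theorem, a convex body in $\R^n$ contains an ellipsoid whose $n$-fold dilation about its center contains the body. For the closure of $\Theta_\mu\cap B_i$, this ellipsoid has a semi-axis of length at most $\rho$. There is thus a unit vector $w_i$ with $|\theta\cdot w_i|\le2n\rho$ on $\Theta_\mu\cap B_i$. Any limit point $w$ of the $w_i$ as $i\to\infty$ satisfies $|\theta\cdot w|\le2n\rho$ on all of $\Theta_\mu$.

If $\theta$ is interior to the domain of $\psi^*$, then $\psi(y)-\theta\cdot y$ grows at least linearly, and so $\theta\in\Theta_\mu$. By convexity, $|\theta\cdot w|\le2n\rho$ on the whole domain of $\psi^*$. From $\psi(y)=\sup_\theta[\theta\cdot y-\psi^*(\theta)]$ we obtain $\psi(y)\le\psi(y+sw)+2n\rho|s|$. This is \eqref{eq:ratio} with $C=\exp(2n\rho)$, and Theorem~\ref{thm:negative}\ref{it:neg2}) provides a plant for which rejection fails.

Finally, let $p$ be proportional to $\exp(-|y/\varsigma|^a)$. If $a>1$, then $\Theta_\mu=\R^n$. If $a\le1$, then $|y|^a\le|y+sw|^a+|s|^a$, so \eqref{eq:ratio} holds with $C=\exp(\varsigma^{-a})$.
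\end{IEEEproof}

\end{document}
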